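# Exact rates for nuclear norm estimation in network models with low rank effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted networks are often denoised by fitting a generalized linear model with covariates and low rank effects, with the rank controlled through the nuclear norm. Most theory for such fits also bounds every fitted entry. The estimator of Wu, Levina and Zhu (2017) does not, and we find its exact worst-case rate. We consider directed networks on $n$ nodes with independent edges from a regular exponential family, the canonical link, bounded true parameters, and effects of rank $r$. The radius is a fixed multiple, at least two, of the usual nuclear norm bound. The mean squared error of the fitted means then has worst-case order $\min\{1,\kappa_n\sqrt{r/n}\}$, where $\kappa_n$ is the steepest secant slope of the mean function over a rise of at most $\sqrt n$. For fixed $r$, the rate for Poisson edges is $1/\log n$, and uniform consistency holds if and only if the natural parameter space is the whole line. It thus fails for geometric, negative binomial and gamma edges, contrary to the original consistency theorem. We also give inconsistent examples without covariates at growing rank, and for the rank constrained estimator with Skellam edges.

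## 1 Introduction

In many networks an edge carries a weight, such as a number of messages, trips or synapses. A basic task is to estimate the expected weight of every pair of nodes from one observed network. Latent space models (Hoff et al., 2002) do this by combining observed covariates with unobserved node features. Wu, Levina and Zhu (2017), henceforth WLZ, proposed a general version in which the edges follow an exponential family and the unobserved part is any matrix of low rank. They maximize the likelihood over a nuclear norm ball, with or without an added rank constraint. Their Theorem 3.1 and Corollary 3.1.1 state that both estimators of the mean matrix are consistent, with no restriction on the family.

Rates are known for closely related estimators. For binary data without covariates, Davenport et al. (2014) obtained a squared Hellinger error of order $\sqrt{r/n}$. For Poisson and general exponential families, polynomial rates were proved by Gunasekar et al. (2014), Lafond (2015) and Cao and Xie (2016). With covariates satisfying structural conditions, Ma and Ma (2017) and Robin et al. (2019) reached $r/n$ up to logarithms, for binary and count data respectively.

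Apart from the Hellinger bound, these results constrain each fitted entry to a fixed interval. That constraint is commonly regarded as a device for proofs. Ma and Ma report that their program performs equally well without it, Robin et al. drop it from their algorithm, and WLZ never impose it. The proof of WLZ does, however, need something like it. Their Lemma A.1 passes from Kullback–Leibler divergence to Frobenius distance using moment bounds for both the true and the fitted distribution, and their assumptions provide only the former.

We determine what can be proved without the constraint. With standard tuning, the familiar bound $\sqrt{r/n}$ must be multiplied by a factor $\kappa_n$ that depends on the link function, and the product, capped at one, is the exact worst-case order. For Poisson edges and fixed rank, this establishes consistency but rules out every polynomial rate. For negative binomial and gamma edges with the canonical link, consistency is false already at rank one. We know of no earlier result that gives this rate or these failures.

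Several ingredients are borrowed. That nuclear norm regularization can transfer low rank structure to a regressor was studied by Moon and Weidner (2018) in linear panels. Our lower bounds use dual certificates in the tradition of Candès and Recht (2009), together with the sharp matrix concentration of Bandeira et al. (2023) and Brailovskaya and van Handel (2024). Our treatment of arbitrary covariates uses likelihood bracketing, as in Wong and Shen (1995).

Section 2 describes the model and the estimators, and Section 3 gives the exact rate. Section 4 contains two further constructions, and Section 5 discusses what remains open. Proofs are collected in the Appendix.

## 2 The low rank effects model and its estimators

We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, nuclear, Frobenius and entrywise maximum norms. The trace inner product is $\langle\cdot,\cdot\rangle$, and $J$ is the $n\times n$ matrix of ones.

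### 2.1 The model

The $n^2$ entries of the adjacency matrix $A$ are independent. The entry $A_{ij}$ has density $\exp\{\eta_{ij}y-b(\eta_{ij})\}$ with respect to a fixed nondegenerate measure, where
$$\eta=\Theta+\sum_{k=1}^m\beta_kX_k. \tag{2.1}$$
The covariate matrices $X_k$ are nonrandom, and $x_{ij}\in\mathbb R^m$ collects their $(i,j)$ entries.

The family is *regular*, meaning that its natural parameter space $\Omega$ is an open interval. The mean function $g=b'$ is then strictly increasing, and both $b$ and $|g|$ tend to infinity at any finite endpoint of $\Omega$. The target is $P=\mathbb EA=g(\eta)$, with $g$ applied entrywise. The loss is
$$\operatorname{err}(\widetilde P)=n^{-2}\|\widetilde P-P\|_F^2 .$$

### 2.2 Estimation

Let $\ell(\Theta,\beta)$ be the log-likelihood, equal to $-\infty$ if some linear predictor lies outside $\Omega$. The convex estimator of WLZ solves
$$\max\{\ell(\Theta,\beta):\ \|\Theta\|_*\le R,\ \beta\in\mathbb R^m\}. \tag{2.2}$$
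We also treat its penalized form,
$$\max_{\Theta,\beta}\ \ell(\Theta,\beta)-\lambda\|\Theta\|_* . \tag{2.3}$$
A solution of either problem is denoted by $(\widetilde\Theta,\widetilde\beta)$, with linear predictor $\widetilde\eta$ and fitted mean $\widetilde P=g(\widetilde\eta)$. The second estimator of WLZ, with fitted mean $\widehat P$, solves
$$\max\{\ell(\Theta,\beta):\ \|\Theta\|_*\le R,\ \operatorname{rank}\Theta\le s,\ \beta\in\mathbb R^m\}. \tag{2.4}$$

A solution always means a global maximizer. As in ordinary generalized linear models, one need not exist for arbitrary covariates, and our upper bounds apply whenever one does.

## 3 Theoretical properties

Fix positive constants $K_\theta,K_\beta,K_x$ and a compact interval $\mathcal K\subset\Omega$ such that $\mathcal K\cap[-K_\theta,K_\theta]$ has nonempty interior. We use two assumptions.

- **B1.** All $\eta_{ij}$ lie in $\mathcal K$, and $m\le n^{1/3}$.
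- **B2.** $\operatorname{rank}\Theta\le r$, $\|\Theta\|_{\max}\le K_\theta$, $\|\beta\|_2\le K_\beta$, and $\|x_{ij}\|_2\le K_x$ for all $i,j$.

B2 is A3–A5 of WLZ, and B1 ensures the uniformly bounded moments that they use. The rank $r\in\{1,\dots,n\}$ may depend on $n$. Under B2,
$$\|\Theta\|_*\le R_0:=\sqrt r\,nK_\theta,$$
and $R_0$ is the radius in their proof. Put $\sigma_+^2=\max_{\mathcal K}b''$, and define
$$\kappa_n=\sup\left\{\frac{g(t')-g(t)}{t'-t}:\ t\in\mathcal K,\ t'\in\Omega,\ 0<|g(t')-g(t)|\le\sqrt n\right\}.$$

Below, $c$ and $C$ are positive constants that depend only on the family, the constants just fixed, and any fixed $M$ or $s$ in the statement. We write "whp" for "with probability tending to one, uniformly over the models considered". Let $\widetilde P^{\rm clip}$ be $\widetilde P$ with each entry projected onto $g(\mathcal K)$.

**Theorem 1.** *Under B1, whp, every solution of (2.2) with any $R\ge\max\{1,2\|\Theta\|_*\}$ satisfies*
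$$\operatorname{err}(\widetilde P)\le C\min\Big\{1,\frac{\kappa_nR}{n^{3/2}}\Big\},\qquad \operatorname{err}(\widetilde P^{\rm clip})\le \frac{CR}{n^{3/2}}.$$
*For fixed $M\ge3\sigma_+$, the same bounds hold for (2.3) with $\lambda=M\sqrt n$, with $R$ replaced by $\max\{1,\|\Theta\|_*\}$.*

No identifiability or leverage condition is placed on the covariates. The next theorem shows that the factor $\kappa_n$ is necessary in every family.

**Theorem 2.** *Fix $M\ge1$. For all large $n$ and every $r$, there is a model satisfying B1–B2, with $m=1$ and $\beta=0$, for which the following holds whp. Every solution of (2.2) with any $R\le MR_0$, and every solution of (2.3) with any $\lambda\ge3\sigma_+\sqrt n$, satisfies*
$$\operatorname{err}(\widetilde P)\ge c\min\{1,\kappa_n\sqrt{r/n}\}.$$
*Solutions exist whp for all $R\ge\|\Theta\|_*$ and all $\lambda>0$.*

The bound holds simultaneously over the stated tuning parameters. Choosing among them by validation, or with knowledge of $P$, therefore does not help.

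**Corollary 1.** *Let $R=MR_0$ with fixed $M\ge2$, or $\lambda=M\sqrt n$ with fixed $M\ge3\sigma_+$. Over models satisfying B1–B2, the worst-case order in probability of $\operatorname{err}(\widetilde P)$ is*
$$\rho_n=\min\{1,\kappa_n\sqrt{r/n}\}.$$
*For fixed $r$, the estimator is uniformly consistent if and only if $\Omega=\mathbb R$.*

For the standard families, with canonical links and known shape parameters, this gives the following.

| Edge distribution | Order of $\kappa_n$ | Worst-case error | Uniformly consistent |
|---|---|---|---|
| Bernoulli, binomial, Gaussian | $1$ | $\sqrt{r/n}$ | iff $r=o(n)$ |
| Poisson | $\sqrt n/\log n$ | $\min\{1,\sqrt r/\log n\}$ | iff $r=o(\log^2n)$ |
| Geometric, negative binomial, gamma | $\sqrt n$ | $1$ | for no $r\ge1$ |

**Example (A homogeneous network with one irrelevant covariate).** Let the edges be i.i.d. geometric with natural parameter $-1$, so that $\Omega=(-\infty,0)$, $\Theta=-J$ and $\beta=0$. Assign each node a partner by a fixed permutation. Let $X_{ij}=1$ if $j$ is the partner of $i$, and $X_{ij}=-1$ otherwise. For $n\ge3$ this matrix has full rank, so all of A1–A5 of WLZ hold. The proof of Theorem 2 shows that, for fixed $M$, whp $\operatorname{err}(\widetilde P)\ge c$ for every $R\le Mn$. Thus Theorem 3.1 of WLZ is false for this family.

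Informally, a positive coefficient lets the covariate replace part of $\Theta$, which frees nuclear norm for fitting noise. It also raises the fitted means of the $n$ partner pairs. The likelihood offers little resistance until those means are of order $\sqrt n$, and $n$ errors of that size already prevent consistency.

## 4 Results on constructed networks

### 4.1 Networks without covariates

For $r=o(n)$, the covariate in Theorem 2 is nearly proportional to $\Theta$. At larger rank, the failure needs no covariate at all.

**Theorem 3.** *Suppose that the family is Poisson, and put $L_n=\log n$, or that $\Omega\ne\mathbb R$, and put $L_n=1$. Fix $M\ge1$. For all large $n$, there is a model satisfying B1–B2 with*
$$m=0,\qquad r\le CL_n\sqrt n,\qquad \|\Theta\|_*\le CL_nn,$$
*for which the following holds whp. Every solution of (2.2) with $\|\Theta\|_*\le R\le M\|\Theta\|_*$, and every solution of (2.3) with $3\sigma_+\sqrt n\le\lambda\le M\sqrt n$, satisfies $\operatorname{err}(\widetilde P)\ge c$.*

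In both cases $L_nn\asymp n^{3/2}/\kappa_n$. For these families, the condition $\kappa_nR=o(n^{3/2})$ from Theorem 1 therefore cannot be weakened, even in plain matrix denoising. The same Poisson models lie well within the range where the entrywise constrained estimators of Lafond (2015) and Robin et al. (2019) converge polynomially.

### 4.2 Signed integer-weighted networks

The rank constraint in (2.4) is not a general remedy. Consider the Skellam family $b(t)=\cosh t$, in which an edge is the difference of independent Poisson counts with means $\exp(t)/2$ and $\exp(-t)/2$.

**Theorem 4.** *Take the Skellam family with $0$ in the interior of $\mathcal K$, and fix $s\ge1$. For all large $n$, there is a model satisfying B1–B2 with $r=m=1$ such that, whp, every solution of (2.4) with any $R\ge R_0$ satisfies $\operatorname{err}(\widehat P)\ge c$.*

Hence Corollary 3.1.1 of WLZ also fails in general, for each fixed $s$. Here $\Omega=\mathbb R$, so (2.2) with $R=2R_0$ is consistent on the same models. Adding a correct rank constraint destroys its consistency.

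## 5 Discussion

With standard tuning, the worst-case accuracy of the convex estimator is governed by the behavior of the link function at means as large as $\sqrt n$, even though all true means are bounded. Our lower bounds concern these estimators and are not minimax bounds. When a range for the true means is known, Theorem 1 shows that clipping after the fit removes the factor $\kappa_n$ at no computational cost.

Several cases remain open. Theorem 2 does not cover radii with $R/R_0\to\infty$, and Theorem 1 does not cover the tight radius $R=\|\Theta\|_*$. We have not determined whether (2.4) is consistent for Poisson edges with fixed $s$, nor the exact rank threshold without covariates. Undirected networks and noncanonical links, such as the log link for negative binomial edges, are also not treated.

## Appendix A. Proof of theorems

Index pairs by $e=(i,j)$, and let $\mathcal L$ be the span of $X_1,\dots,X_m$. Write
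$$E=A-P,\qquad D=\widetilde P-P,\qquad G=E-D,\qquad \Delta=\widetilde\eta-\eta,$$
$$\psi_e(t)=b(\eta_e+t)-b(\eta_e)-g(\eta_e)t,\qquad \phi_e(t)=E_et-\psi_e(t),$$
with $\psi_e(t)=\infty$ if $\eta_e+t\notin\Omega$. Thus $\phi_e$ is the log-likelihood ratio of one edge. On a neighborhood of $\mathcal K$, $b''$ lies between two positive constants, and the $E_e$ are uniformly subexponential.

For (2.2) define $\lambda=\|G\|$, and for (2.3) define $R=\|\widetilde\Theta\|_*$. Since $\Omega$ is open, a solution of either problem satisfies the first-order conditions
$$G\perp\mathcal L,\qquad\|G\|\le\lambda,\qquad\|\widetilde\Theta\|_*\le R,\qquad\langle G,\widetilde\Theta\rangle=\lambda R. \tag{A.1}$$

We begin with three lemmas, all under B1. The first says that a small nonrandom perturbation raises the norm of the noise only at second order.

**Lemma A.1.** *Let $\sigma^2$ be the largest row or column average of the variances of the $E_e$, and fix $u\in(0,1/2]$.*

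*(a) If $W$ is nonrandom and $\|W\|\le u\sigma\sqrt n$, then whp $\|E-W\|\le(2+2u^2)\sigma\sqrt n$.*

*(b) Suppose all row and column averages equal $\sigma^2$. There are $\alpha,\delta>0$, depending on $u$, for which the following holds whp. At least $\alpha n$ singular values of $E$ exceed $(2-u^2/2)\sigma\sqrt n$, and every matrix $D$ with $\|D\|_F^2\le\delta n^2$ satisfies $\|E-D\|\ge(2-u^2)\sigma\sqrt n$.*

*Proof.* We use the following consequence of Brailovskaya and van Handel (2024, Section 2.3.2) and the formula of Lehner (1999); for the latter see Bandeira et al. (2023, Lemma 2.4). Let $\mathsf X=\mathsf X_0+\sum_{i\ge1}\mathsf X_i$ be a sum of symmetric $d\times d$ matrices, where $\mathsf X_0$ is nonrandom and the other terms are independent, centered and of norm at most $\varrho$. Let $\varsigma^2=\|\sum_{i\ge1}\mathbb E\mathsf X_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathsf X$. With probability at least $1-2/d$,
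$$\|\mathsf X\|\le\max_\pm\inf_{\mathsf Z\succ0}\lambda_{\max}\Big(\mathsf Z^{-1}\pm\mathsf X_0+\sum_{i\ge1}\mathbb E\,\mathsf X_i\mathsf Z\mathsf X_i\Big)+C\big(\sqrt{v\varsigma}+v+\varrho^{1/3}\varsigma^{2/3}+\varrho\big)\log d .$$

Truncate the entries of $E$ at $C\log n$ and recenter them. Whp this changes $E$ by $o(1)$ in norm, and it does not increase the variances. Apply the bound to
$$\mathsf X=\begin{pmatrix}0&E-W\\(E-W)^\top&0\end{pmatrix}.$$
Here $v=O(1)$, $\varsigma=O(\sqrt n)$ and $\varrho=O(\log n)$, so the last term is $o(\sqrt n)$.

Choose $\mathsf Z=(\sigma\sqrt nI\mp\mathsf X_0)^{-1}$. Odd powers of $\mathsf X_0$ have zero diagonal, so the Neumann series gives $\mathsf Z_{kk}\le\{\sigma\sqrt n(1-u^2)\}^{-1}$. The diagonal entries of $\sum\mathbb E\,\mathsf X_i\mathsf Z\mathsf X_i$ are therefore at most $\sigma\sqrt n/(1-u^2)$. Its off-diagonal entries are entries of $\mathsf Z$ multiplied by variances, so that part has Frobenius norm at most $C\|\mathsf Z\|_F=O(1)$. Part (a) follows from $1+(1-u^2)^{-1}\le2+\frac43u^2$.

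For (b), the Marchenko–Pastur theorem holds for bounded variance profiles with constant row and column sums (Götze et al., 2015). The empirical distribution of the singular values of $E/(\sigma\sqrt n)$ thus converges in probability to the density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. This gives $\alpha$. If $\|E-D\|<(2-u^2)\sigma\sqrt n$, Mirsky's inequality for singular values gives $\|D\|_F^2\ge\alpha u^4\sigma^2n^2/4$. This gives $\delta$. ∎

The second lemma removes the covariates from the noise, whatever their leverage.

**Lemma A.2.** *Let $\Lambda=\sup_{Z\in\mathcal L}\sum_e\phi_e(Z_e)$. Whp, $\Lambda\le C(m+1)\log n$, and there is a matrix $B$ such that*
$$E-B\perp\mathcal L,\qquad\|B\|_F\le C(\Lambda+1),\qquad\langle B,V\rangle\le\Lambda+\sum_e\psi_e(V_e)\quad\text{for all }V.$$

*Proof.* The function $t\mapsto\exp\phi_e(t)$ is continuous and unimodal on $\mathbb R$, and its mean is at most one for each $t$. For $t>0$, the events $\{\exp\phi_e(t)>n^3\}$ are nested half-lines in $A_e$, each of probability at most $n^{-3}$. The same holds for $t<0$. Hence $\mathcal E_e=\{\sup_t\exp\phi_e(t)\le n^3\}$ fails with probability at most $2n^{-3}$.

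Consider the expected total variation of $1_{\mathcal E_e}\exp\phi_e$ on $(-\infty,t]$. As a function of $t$, it is continuous, nondecreasing and at most $2n^3$. So at most $2n^5$ nonrandom points cut $\mathbb R$ into half-open intervals on each of which it increases by at most $n^{-2}$. On each such interval $\mathcal I$,
$$\mathbb E\Big[1_{\mathcal E_e}\sup_{t\in\mathcal I}\exp\phi_e(t)\Big]\le1+n^{-2}.$$

Over all $e$, the cut points define at most $2n^7$ hyperplanes in $\mathcal L$. Thus $\mathcal L$ meets at most $(2n^7+1)^m$ products of intervals. By independence,
$$\mathbb E\big[1_{\cap_e\mathcal E_e}\exp\Lambda\big]\le(2n^7+1)^m(1+n^{-2})^{n^2}\le3(2n^7+1)^m.$$
Markov's inequality gives the bound on $\Lambda$.

On $\mathcal L$, the affine function $\langle E,\cdot\rangle-\Lambda$ lies below the convex function $V\mapsto\sum_e\psi_e(V_e)$, which is finite near zero. By the Hahn–Banach theorem, it extends to a minorant $\langle B,\cdot\rangle-\Lambda$ on all matrices. Taking $V=cB/\|B\|_F$ with $c$ small bounds $\|B\|_F$. ∎

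The third lemma is deterministic and drives Theorems 2 and 3. We identify a zero-one matrix $S$ with its support.

**Lemma A.3.** *There are $c_0,C_0>0$ with the following property. Let $a,h>0$ satisfy*
$$g(\eta_e+t)-g(\eta_e)\ge h\quad\text{whenever } e\in S,\ t\ge a/2,\ \eta_e+t\in\Omega. \tag{A.2}$$
*Suppose $\eta=\Gamma+Z_0-aS+F$, where $Z_0\in\mathcal L$ and $F$ vanishes on $S$. Suppose a matrix $Y$ and a number $\mu$ satisfy*
$$E-Y\perp\mathcal L,\qquad\|E-Y\|\le\mu,\qquad\langle E-Y,\Gamma\rangle=\mu\|\Gamma\|_*,$$
*with $0<Y_e\le h$ on $S$ and $|Y_e|,|F_e|\le c_0$ off $S$. Then (A.1) implies*
$$a\sum_{e\in S}|D_e|\ \ge\ \frac a2\sum_{e\in S}Y_e-C_0\sum_{e\notin S}(Y_e^2+F_e^2)-(\mu-\lambda)(R-\|\Gamma\|_*). \tag{A.3}$$

*Proof.* The matrix $D-Y=(E-Y)-G$ is orthogonal to $\mathcal L$, and $\widetilde\Theta-\Gamma$ differs from $\Delta+F-aS$ by an element of $\mathcal L$. Therefore
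$$\langle D-Y,\Delta+F-aS\rangle=\langle(E-Y)-G,\widetilde\Theta-\Gamma\rangle\le(\mu-\lambda)(R-\|\Gamma\|_*).$$
We bound each term on the left from below.

Let $e\in S$. If $D_e<Y_e$, then $\Delta_e<a/2$ by (A.2), and $(D_e-Y_e)(\Delta_e-a)\ge a(Y_e-D_e)/2$. If $D_e\ge Y_e$, then $\Delta_e>0$, and the product is at least $-a(D_e-Y_e)$. In both cases it is at least $a(Y_e/2-|D_e|)$.

Let $e\notin S$. For $c_0$ small, there is $t$ with $g(\eta_e+t)-g(\eta_e)=Y_e$ and $|t|\le C|Y_e|$. Since $g$ is increasing, $(D_e-Y_e)(\Delta_e+F_e)$ can be negative only if $\Delta_e$ lies between $t$ and $-F_e$. In that case $|\Delta_e|$ and $|D_e|$ are at most $C(|Y_e|+|F_e|)$, so the product is at least $-C_0(Y_e^2+F_e^2)$. Summing over $e$ proves (A.3). ∎

### Proof of Theorem 1

By Lemmas A.1(a) and A.2, whp $\|E\|\le\frac52\sigma_+\sqrt n$, $\Lambda=o(\sqrt n)$, and $\mu:=\|E-B\|\le3\sigma_+\sqrt n$. Put $T=\|\Theta\|_*$. Both $G$ and $E-B$ are orthogonal to $\mathcal L$, so (A.1) gives
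$$\langle B-D,\Delta\rangle=\langle G-(E-B),\widetilde\Theta-\Theta\rangle\ge\lambda(R-T)-\mu(R+T).$$

Let $t_e(\cdot)$ be the inverse of $t\mapsto g(\eta_e+t)-g(\eta_e)$, and define
$$\psi_e^*=D_e\Delta_e-\psi_e(\Delta_e)=\int_0^{D_e}t_e(y)\,dy\ge0.$$
Using Lemma A.2 with $V=\Delta$, we obtain
$$\sum_e\psi_e^*+\lambda(R-T)\le\Lambda+\mu(R+T). \tag{A.4}$$

For (2.2) with $R\ge\max\{1,2T\}$, this gives $\lambda\le C\sqrt n$ and $\sum_e\psi_e^*\le CR\sqrt n$. Hence $\|D\|\le\|E\|+\lambda\le C\sqrt n$. In particular, $\|D\|_F^2\le Cn^2$ and $\|D\|_{\max}\le C\sqrt n$.

By the definition of $\kappa_n$ and monotonicity, $|t_e(y)|\ge\min\{|y|,\sqrt n\}/\kappa_n$. Since $|D_e|\le C\sqrt n$, it follows that $\psi_e^*\ge cD_e^2/\kappa_n$. Therefore $\|D\|_F^2\le C\kappa_nR\sqrt n$.

Also $|t_e(y)|\ge c\min\{|y|,1\}$, so $\psi_e^*\ge c\min\{D_e^2,1\}$. A clipped entry has error at most $\min\{|D_e|,C\}$, which proves the second bound.

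For (2.3) we have $\mu\le\lambda=M\sqrt n$, so (A.4) gives $\sum_e\psi_e^*\le\Lambda+2\lambda T$. The rest of the argument is unchanged. ∎

### Proof of Theorem 2

*Step 1: the effect matrix.* Choose $\theta_0\ne0$ and $\theta_1>0$ with $[\theta_0-\theta_1,\theta_0+\theta_1]\subset\mathcal K\cap[-K_\theta,K_\theta]$. If $r\le2$, put $\Theta=\theta_0J$ and $H=\operatorname{sign}(\theta_0)J$.

If $r\ge3$, let $q$ be the largest power of two with $2q+1\le r$. The Rudin–Shapiro signs $\varepsilon_k$ satisfy $|\sum_{k=1}^q\varepsilon_kz^k|\le\sqrt{2q}$ for $|z|=1$ (Rudin, 1959). Put
$$H_{ij}=\frac1{\sqrt{2q}}\sum_{k=1}^q\varepsilon_k\cos\frac{2\pi k(i-j)}n,\qquad\Theta=\theta_0J+\theta_1H.$$
Then $H\perp J$, and $H$ has $2q$ nonzero singular values, all equal to $n/(2\sqrt{2q})$.

In both cases $\operatorname{rank}\Theta\le r$ and
$$\|H\|_{\max}\le1,\qquad\|H\|\le Cn/\sqrt r,\qquad\langle H,\Theta\rangle\ge cn^2. \tag{A.5}$$
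Take $\beta=0$. Then $\eta=\Theta$ is circulant, so Lemma A.1(b) applies.

*Step 2: the numbers $a$ and $h$.* We find $a,h$ that satisfy (A.2) for every $S$, with
$$a\ge c,\qquad c\le h\le\sqrt n,\qquad h/a\asymp\min\{\kappa_n,\sqrt{n/r}\}. \tag{A.6}$$
The sequence $\kappa_n$ is positive and nondecreasing. If it is bounded, take $a=2$ and $h$ a small constant.

Otherwise, choose $t,t'$ in its definition with slope at least $\kappa_n/2$. For large $n$, $t'$ lies outside a fixed neighborhood of $\mathcal K$, and $|g(t')-g(t)|\to\infty$. Replacing $A$ by $-A$ and reflecting the family if necessary, we may assume $t'>\max\mathcal K$. Then
$$a=2(t'-\min\mathcal K),\qquad h=g(t')-g(\max\mathcal K)$$
satisfy (A.2), and $h/a\asymp\kappa_n$. Replacing $a$ by $\max\{a,h\sqrt{r/n}\}$ preserves (A.2) and gives (A.6).

*Step 3: the covariate.* For a small constant $\epsilon$, set $N_0=\epsilon\sqrt r\,n^{3/2}/(ah)$. By (A.6), $N_0h^2\asymp\epsilon\rho_nn^2$, $N_0\to\infty$, and $aN_0\le C\epsilon n^2$. There is a zero-one matrix $S$ with $N\in[N_0/2,2N_0]$ ones such that, for $p=N/n^2$,
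$$\|S-pJ\|\le C(1+\sqrt{N/n})\le C\sqrt n/h. \tag{A.7}$$

To see this, let $d=N_0/n$. If $d$ is below a large constant, place the ones on boundedly many cyclic diagonals. Otherwise, take an Erdős–Rényi graph with edge probability $d/n$, and delete all edges at vertices of degree above $2d$. By Le et al. (2017), with positive probability the resulting adjacency matrix satisfies $\|S-(d/n)J\|\le C\sqrt d$. Testing on the constant vector gives $|N/n-d|\le C\sqrt d$, which yields both claims.

Put $Z_0=\Theta+aS$ and $X_1=K_xZ_0/(K_\theta+a)$. The model satisfies B1–B2. It has the form in Lemma A.3, with $\Gamma=F=0$.

*Step 4: the matrix $Y$.* For small $\epsilon$, (A.5) gives $\langle H,Z_0\rangle\ge cn^2$, and hence $\|Z_0\|_F\ge cn$. Define
$$W=h(S-pJ)-\xi H,\qquad\xi=\frac{h\langle S-pJ,Z_0\rangle}{\langle H,Z_0\rangle},$$
so that $W\perp Z_0$. Since $|\langle S-pJ,Z_0\rangle|\le2N(K_\theta+a)$ and $a\ge c$,
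$$hp+|\xi|\le CahN/n^2\le C\epsilon\sqrt{r/n}.$$
Fix $\epsilon$ so small that the left side is at most $h/2$. With (A.5) and (A.7), we get
$$\|W\|\le C\sqrt n,\qquad \tfrac12h\le W_e\le\tfrac32h\ \text{ on }S,$$
$$|W_e|\le C\ \text{ off }S,\qquad\sum_{e\notin S}W_e^2\le CahN .$$

Let $Y'=\langle E,Z_0\rangle Z_0/\|Z_0\|_F^2$. By Chebyshev's inequality, whp $\|Y'\|_F\le\log n$. Then $\|Y'\|_{\max}=o(1)$, because $a\le Ch\le C\sqrt n$.

For a small constant $\tau>0$, put $Y=\tau W+Y'$ and $\mu=\|E-Y\|$. All conditions of Lemma A.3 hold whp, and $Y_e\ge\tau h/4$ on $S$. Since $ahN\ge cn^{3/2}$, for large $n$ the lemma gives
$$a\sum_{e\in S}|D_e|\ge(\tau/8-C\tau^2)\,ahN-(\mu-\lambda)R. \tag{A.8}$$
The constants $C$ here and in the next step do not depend on $\tau$.

*Step 5: the last term.* Apply Lemma A.1 with $u=C\tau\le1/2$. By part (a), whp $\mu\le(2+3u^2)\sigma\sqrt n\le3\sigma_+\sqrt n$. For (2.3) we therefore have $\mu\le\lambda$, and the last term of (A.8) can be dropped.

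For (2.2), we are done if $\|D\|_F^2>\delta n^2$. Otherwise part (b) gives $\lambda=\|E-D\|\ge(2-u^2)\sigma\sqrt n$. As $R\sqrt n\le MR_0\sqrt n\le CahN$, it follows that
$$(\mu-\lambda)R\le C\tau^2ahN .$$

In both cases, fixing $\tau$ small enough gives $\sum_{e\in S}|D_e|\ge\tau hN/16$. By the Cauchy–Schwarz inequality,
$$\|D\|_F^2\ge\tau^2h^2N/256\ge c\rho_nn^2.$$
None of the events used depends on $R$ or $\lambda$.

*Step 6: existence.* Each $\phi_e$ is upper semicontinuous, and whp all are bounded above, by the proof of Lemma A.2. Since $\|Z_0\|_F\ge cn$ and $\|Z_0\|_{\max}\le C\sqrt n$, the matrix $Z_0$ has at least $cn$ nonzero entries. So whp the products $E_e(Z_0)_e$ take both signs. As $\phi_e(t)\le E_et$, the log-likelihood tends to $-\infty$ as $|\beta|\to\infty$, uniformly over bounded effect matrices. Existence follows by compactness. ∎

For the Example, take $H=-J$, $a=2$, $h=\sqrt n$, and $S$ the permutation matrix. Then $Z_0=X$, condition (A.2) is vacuous, and (A.5) and (A.7) hold. Also $ahN=2n^{3/2}$ and $aN=o(n^2)$, so Steps 4–6 apply.

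### Proof of Corollary 1

The rate follows from Theorems 1 and 2. It remains to show that $\kappa_n=o(\sqrt n)$ if and only if $\Omega=\mathbb R$.

If $\Omega=\mathbb R$, fix $T>0$. Slopes with $|t'-t|\le T$ are bounded, and all others in the definition are at most $\sqrt n/T$. Hence $\kappa_n=o(\sqrt n)$.

If $\Omega$ has a finite endpoint, then $|g|$ diverges there. A rise of exactly $\sqrt n$ thus occurs over a bounded distance, and $\kappa_n\ge c\sqrt n$. ∎

### Proof of Theorem 3

After a reflection if necessary, (A.2) holds with $h=\sqrt n$ and some $a\asymp L_n$. We take $S=I$. Permuting the columns would move this set off the diagonal without changing the argument.

For an integer $q$, draw $k_1,\dots,k_q$ independently and uniformly from $\{1,\dots,n\}$, and put
$$Q_{ij}=\frac1q\sum_{l=1}^q\cos\frac{2\pi k_l(i-j)}n .$$
This matrix is circulant and positive semidefinite, with unit diagonal and rank at most $2q$. By the inequalities of Hoeffding and Markov, some realization satisfies
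$$\|Q-I\|_{\max}\le2\sqrt{(\log n)/q},\qquad\|Q-I\|_F^2\le2n^2/q.$$

Let $Q_1,Q_2$ be such matrices for $q_1=\lceil n^{1/4}\rceil$ and $q_2=\lceil a\sqrt n/\tau^2\rceil$, where $\tau$ is a small constant. With $\theta_0$ as above, set
$$\Gamma=\theta_0J+aQ_1,\qquad\Theta=\Gamma-aQ_2=\Gamma-aI+F,\qquad F=-a(Q_2-I).$$
Then $\Theta$ is circulant, its entries are $\theta_0+o(1)$, its rank is $O(a\sqrt n)$, and $\|\Theta\|_*\le(|\theta_0|+2a)n$. Also $\|F\|_{\max}=o(1)$ and $\|F\|_F^2\le2\tau^2an^{3/2}$.

Let $k=\operatorname{rank}\Gamma=O(n^{1/4})$, and let $\Pi$ be the projection onto the range of $\Gamma$. Let $U$ be obtained from $\Gamma$ by replacing each nonzero eigenvalue by its sign. Both $\Pi$ and $U$ are diagonal in the Fourier basis, so their entries are at most $k/n$ in absolute value. We have
$$\|\Theta\|_*\ge\langle U-(I-\Pi),\Theta\rangle=\|\Gamma\|_*+an-a\langle U+\Pi,Q_2\rangle\ge\|\Gamma\|_*,$$
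because $|\langle U+\Pi,Q_2\rangle|\le2\sqrt k\,\|Q_2\|_F=o(n)$.

Apply Lemma A.1 with $W=\tau\sqrt nI$ and $u=C\tau\le1/2$. Put $\mu=(2+2u^2)\sigma\sqrt n$ for (2.2), and $\mu=\lambda$ for (2.3). Define $Y$ by
$$E-Y=\mu U+(I-\Pi)(E-\tau\sqrt nI)(I-\Pi).$$
Whp $\|E-Y\|\le\mu$, and $\langle E-Y,\Gamma\rangle=\mu\|\Gamma\|_*$. Moreover $Y=\tau\sqrt nI+Y'$, where
$$Y'=\Pi E+E\Pi-\Pi E\Pi-\tau\sqrt n\,\Pi-\mu U .$$

Each of these five terms has rank at most $k$ and norm $O(\sqrt n)$, so $\|Y'\|_F^2=O(nk)=o(n^{3/2})$. Each entry of the first three terms is a linear form in $E$ with coefficient norm at most $\sqrt{k/n}$. By Bernstein's inequality, whp
$$\|Y'\|_{\max}=O\big(\sqrt{k/n}\,\log n+k/\sqrt n\big)=o(1).$$
Thus Lemma A.3 applies with $Z_0=0$.

The last term of (A.3) vanishes for (2.3). For (2.2), we may again assume $\|D\|_F^2\le\delta n^2$. Then $\mu-\lambda\le C\tau^2\sqrt n$, while $0\le R-\|\Gamma\|_*\le Can$. In both cases, with $C$ independent of $\tau$,
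$$a\sum_i|D_{ii}|\ge\big(\tau/2-C\tau^2-o(1)\big)\,an^{3/2}.$$
Fixing $\tau$ small and applying the Cauchy–Schwarz inequality gives $\|D\|_F^2\ge cn^2$. Solutions exist whp by compactness, since the $\phi_e$ are bounded above. ∎

### Proof of Theorem 4

Let $d>(s+1)^2$ be a fixed power of two. Let $Q$ have a $d\times d$ Hadamard matrix in one corner and zeros elsewhere. Put
$$\theta=n^{-1/4},\qquad t=\log(n/d^2),\qquad\Theta=\theta J,\qquad\beta=0,\qquad X_1=K_x\frac{\theta J+tQ}{1+t}.$$
Solutions exist because $b''\ge1$ and the constraint set for the effect matrix is compact. A fitted predictor has the form
$$\widehat\eta=\widehat\Theta+\gamma\theta J+\gamma tQ,\qquad\gamma\in\mathbb R .$$

A real matrix with the strict sign pattern of a $d\times d$ Hadamard matrix has rank at least $\sqrt d$ (Forster, 2002). The matrix $\widehat\Theta+\gamma\theta J$ has rank at most $s+1<\sqrt d$, so it cannot oppose the sign of $\gamma Q$ throughout the corner. Hence some entry satisfies $|\widehat\eta_e|\ge|\gamma|t$. If $|\gamma|\ge1-1/t$, then $|\widehat P_e|\ge\sinh(t-1)\ge cn$, and the conclusion follows.

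It remains to exclude $|\gamma|<1-1/t$. Write $\Phi(V)=\sum_e\phi_e(V_e)$; all estimates below hold whp. The entries of $E$ are i.i.d. with variance $1+o(1)$. By Lemma A.1, the largest $k=\lfloor n^{3/4}\rfloor$ singular values of $E$ are all $(2+o(1))\sqrt n$.

*A feasible point with $\gamma=1$.* Let $U_1,U_2$ be the $n\times k$ matrices of the corresponding left and right singular vectors. Their rows have norm at most one. By concentration on the sphere, some $k\times s$ matrix $U_0$ with orthonormal columns makes all entries of $U_1U_0$ and $U_2U_0$ of order at most $\sqrt{(\log n)/k}$.

The matrix $V=2\sqrt n\,U_1U_0(U_2U_0)^\top$ has rank $s$ and nuclear norm $2s\sqrt n\le R_0$. It satisfies
$$\|V\|_{\max}=o(1),\qquad\|V\|_F^2=4sn,\qquad\langle E,V\rangle=4sn+o(n).$$
Thus $\Phi(V)=2sn+o(n)$. Adding $tQ$ costs $d^2\cosh(t+o(1))+o(n)=n/2+o(n)$. The effect matrix $V$ with $\gamma=1$ therefore has log-likelihood ratio
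$$\Phi(V+tQ)=(2s-\tfrac12)n+o(n). \tag{A.9}$$

*A solution with $|\gamma|<1-1/t$.* Let $\Delta=\widehat\eta-\eta$ and $\Delta'=\widehat\Theta-(1-\gamma)\theta J$, so that $\|\Delta-\Delta'\|_F=O(\log n)$. The truth is feasible and $b''\ge1$, so
$$0\le\Phi(\Delta)\le\langle E,\Delta\rangle-\tfrac12\|\Delta\|_F^2 .$$
Since $\Delta$ has bounded rank, this implies $\|\Delta\|_F=O(\sqrt n)$. Hence $\|\Delta'\|_F=O(\sqrt n)$, and
$$\Phi(\Delta)\le\langle E,\Delta'\rangle-\tfrac12\|\Delta'\|_F^2+o(n).$$

Let $w=n^{-1/2}(1,\dots,1)^\top$ and $\Pi=I-ww^\top$. Then $w^\top\widehat\Theta w\ge n^{3/4}/t-O(\sqrt n)$. The Schur complement $\widehat\Theta-\widehat\Theta ww^\top\widehat\Theta/(w^\top\widehat\Theta w)$ has rank at most $s-1$. As $\Pi J=0$, it follows that $\Pi\Delta'\Pi$ is a matrix of rank at most $s-1$ plus
$$\frac{\Pi\Delta'w\,w^\top\Delta'\Pi}{w^\top\widehat\Theta w},$$
which has rank at most one and norm $o(\sqrt n)$.

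Split $\Delta'$ into $\Pi\Delta'\Pi$ and the orthogonal remainder, and maximize over each part separately. This gives
$$\Phi(\Delta)\le\tfrac12(s-1)\|E\|^2+\tfrac12\big(\|Ew\|_2^2+\|E^\top w\|_2^2\big)+o(n)=(2s-1)n+o(n),$$
where the last step uses the law of large numbers. This is smaller than (A.9), contradicting optimality. ∎
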